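\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\Klinf}{\operatorname{KL}_{\inf}}

\begin{document}

\title{Monitoring the Gaffke--Learned-Miller--Thomas Bound\\ at Gaussian Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The confidence bound of Gaffke and of Learned-Miller and Thomas is a distribution-free substitute for Student's interval. Its coverage is now proved for a sample size fixed in advance. We show that it can also be monitored while the data arrive. For every schedule of interim looks and nominal levels, and every distribution on $[0,1]$, the probability that it ever misses the mean is at most a universal constant times the corresponding probability for normal data with known variance. For continuous monitoring we give an explicit bound whose leading constant is optimal. For example, a look at level $a$ after each of $N$ observations costs at most $a\ln(e/a)(1+\ln N)$ in total. The resulting confidence sequences need no tuning to the variance and reach the boundary given by the Kolmogorov--Erd\H{o}s integral test. The proofs rest on two deterministic inequalities for the effect of deleting one observation.
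\end{abstract}

\section{Introduction}

Experimenters seldom wait for the last observation before examining their data. A confidence interval that is recomputed at every look loses its guarantee, because each look is another chance to miss the mean. For normal data the remedy is classical. One computes the usual interval at a smaller \emph{nominal level}, chosen so that a Gaussian random walk is unlikely to cross the corresponding boundary \citep{Pocock,OBF}.

\citet{LMT} sought an interval for bounded data that is about as tight as Student's and needs no normal approximation. Their proposal inverts a test of \citet{Gaffke}. \citet{VT} proved that it has guaranteed coverage, and \citet{MingA} proved that it is asymptotically efficient. Both results concern a single look. An experimenter who wants many looks can:
\begin{itemize}
\item divide the error probability among the looks, at a cost proportional to their number;
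\item split the data into batches and combine the results, paying the bound's correction for unseen values once per batch;
\item change to a different method, such as a betting martingale;
\item borrow the nominal levels of normal theory, with no guarantee.
\end{itemize}
In this paper we show that the last choice is correct up to a universal constant. We also give explicit nominal levels, close to the normal ones, for which coverage is guaranteed. The bound itself is left unchanged.

\subsection{Problem Statement}

Let $X_1,X_2,\dotsc$ be i.i.d.\ random variables in $[0,1]$ with mean $\mu$, and let $\Z_n$ be the order statistics of the first $n$. We assume $\mu<1$, since otherwise the bound below always equals $\mu$. For a sorted sample $\z$, put $z_{n+1}=1$ and let $\U$ be $n$ sorted independent uniform variables. The \emph{induced mean} is
\[
m(\z,\U)=1-\sum_{i=1}^n U_i(z_{i+1}-z_i),
\]
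and the upper confidence bound $m_\alpha(\z)$ is its $(1-\alpha)$-quantile.

A \emph{schedule} is a deterministic sequence of nominal levels $\alpha_n\in[0,1)$. Time $n$ is a \emph{look} if $\alpha_n>0$, and the bound \emph{misses} at time $n$ if $m_{\alpha_n}(\Z_n)<\mu$. Our problem is to control the probability that it ever misses. When this probability is at most $\alpha$ for every distribution, the bounds form a \emph{confidence sequence} with guaranteed coverage $1-\alpha$.

It is convenient to work with Gaffke's $p$-value
\[
K_n=\Pr\big(m(\Z_n,\U)\geq\mu \mid \Z_n\big).
\]
By the definition of a quantile, a miss at time $n$ implies $K_n\leq\alpha_n$, and $K_n<\alpha_n$ implies a miss. We prove:
\begin{itemize}
\item an explicit bound on the probability that $K_n\leq\alpha_n$ for some $n$ (Theorem~\ref{thm:main});
\item a comparison of this probability with its Gaussian counterpart, uniform over all schedules and distributions (Theorem~\ref{thm:gauss});
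\item lower bounds showing that the leading constant of Theorem~\ref{thm:main} is optimal for every nondegenerate distribution (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{A New Confidence Sequence for the Mean}

Write $L_n=\ln(e/\alpha_n)$ and $x_+=\max\{x,0\}$, with the convention $0\cdot\infty=0$.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\begin{theorem}\label{thm:main}
For every distribution, every schedule, and all $1\leq m\leq N$,
\begin{multline*}
\Pr\big(K_n\leq\alpha_n\text{ for some }m\leq n\leq N\big)\\
\leq \alpha_NL_N+\sum_{n=m}^{N-1}\Big(\frac{n+2}{n+1}\,\alpha_n-\alpha_{n+1}\Big)_+L_n .
\end{multline*}
\end{theorem}
\end{minipage}}\end{center}

\begin{corollary}\label{cor:main}
Let $a,\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For every horizon $N$,
\[
\Pr\Big(K_n\leq a\,\frac{n+1}{N+1}\text{ for some }n\leq N\Big)\leq a\ln(e/a).
\]
\item[(ii)] For every window $m\leq n\leq N$,
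\[
\Pr\big(K_n\leq a\text{ for some }m\leq n\leq N\big)\leq a\ln(e/a)\big(1+\ln(N/m)\big).
\]
\item[(iii)] If $\alpha_n$ is positive and nonincreasing, then
\[
\Pr\big(K_n\leq\alpha_n\text{ for some }n\geq m\big)\leq\alpha_m(L_m+1)+\sum_{n\geq m}\frac{\alpha_nL_n}{n+1}.
\]
\item[(iv)] If $\alpha_n\ln(e/\alpha_n)=\alpha/(2+\ln n)^2$ for all $n$, then
\[
\Pr\big(m_{\alpha_n}(\Z_n)\geq\mu\text{ for all }n\geq1\big)\geq1-\alpha.
\]
\end{enumerate}
\end{corollary}

The union bound charges $\alpha_n$ for the look at time $n$. Part (iii) lowers this charge to $\alpha_nL_n/(n+1)$. Part (i) allows any number of looks at a total cost that does not depend on $N$.

Theorem~\ref{thm:main} is most useful for frequent looks at slowly varying levels. Our second result gives the Gaussian order of magnitude for every schedule, including group sequential designs and the steep boundary of \citet{OBF}. Let $\phi$ and $\Phi$ be the standard normal density and CDF, and let $\Pb=1-\Phi$. Let $\xi_1,\xi_2,\dotsc$ be independent standard normal variables, and put $W_n=(\xi_1+\dots+\xi_n)/\sqrt n$. Then $\Pb(W_n)$ is the usual $p$-value for normal data with known variance.

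\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\begin{theorem}\label{thm:gauss}
There is an absolute constant $C$ such that, for every distribution and every schedule,
\[
\Pr\big(K_n\leq\alpha_n\text{ for some }n\big)\leq C\,\Pr\big(\Pb(W_n)\leq\alpha_n\text{ for some }n\big).
\]
The statement is false with $C=1$.
\end{theorem}
\end{minipage}}\end{center}

Lower confidence bounds follow by applying these results to $1-X_i$. The proofs never use $X_i\geq0$, so both theorems hold for all distributions on $(-\infty,1]$ with a finite mean, even if the variance is infinite. They do use that the observations are identically distributed. The constant that our proof gives in Theorem~\ref{thm:gauss} is large, so nominal levels for applications should be taken from Theorem~\ref{thm:main}.

\section{Understanding $K_n$}

This section describes how the $p$-value changes when one observation is deleted.

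\subsection{Exponential Weights}

Let $E,E_0,E_1,\dotsc$ be independent exponential variables with mean one. For $\y\in[-1,\infty)^n$ define
\[
S=\sum_{i=1}^ny_iE_i,\qquad K(\y)=\Pr(S\leq E_0)=\E\min\{1,e^{-S}\}>0,
\]
with $K=1$ for the empty sample. The spacings of $\U$ are distributed as $E_0,\dotsc,E_n$ divided by their sum. Hence
\[
K_n=K(Y_1,\dotsc,Y_n),\qquad\text{where }Y_i=\frac{\mu-X_i}{1-\mu}.
\]
The theorem of \citet{VT} states that, for any independent $Y_i\geq-1$ with $\E Y_i\leq0$,
\begin{equation}\label{eq:VT}
\Pr\big(K(Y_1,\dotsc,Y_n)\leq a\big)\leq a\qquad\text{for all }a\in[0,1].
\end{equation}
We also use an inequality of \citet{Gaffke}. It follows from $\min\{1,e^{-S}\}\leq e^{-\lambda S}$:
\begin{equation}\label{eq:chernoff}
K(\y)\prod_{i=1}^n(1+\lambda y_i)\leq1\qquad\text{for all }\lambda\in[0,1].
\end{equation}

\subsection{Deleting One Observation}

Let $R$ be independent of $E$ with continuous CDF $H$, and let $H_a$ be the CDF of $R+aE$. For $a\neq0$, $H_a(s)$ is the integral of $|a|^{-1}H(v)e^{-(s-v)/a}$ over the half-line $\{v:(s-v)/a>0\}$. So $H_a$ is continuously differentiable, and differentiating gives the standard identity
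\begin{equation}\label{eq:rec}
H=H_a+aH_a'.
\end{equation}
Let $G$ be the CDF of $S$ and $G_a$ that of $S+aE$, so that $K(\y)=G_{-1}(0)$. If some $y_i$ is nonzero, put
\[
h=G_{-1}'(0)/G_{-1}(0),
\]
and otherwise put $h=0$. In the first case \eqref{eq:rec} gives $G(0)=(1-h)K(\y)$. Thus $0\leq h\leq1$ always.

Let $\y_{-i}$ be $\y$ with its $i$th entry deleted. Applying \eqref{eq:rec} to $R=S-y_iE_i-E_0$ with $a=y_i$ gives
\begin{equation}\label{eq:loo}
K(\y_{-i})=(1+hy_i)\,K(\y),
\end{equation}
which is trivially true when $y_i=0$. In particular $1+hy_i>0$. The same number $h$ serves for every $i$.

\subsection{Two Inequalities}

\begin{lemma}\label{lem:loo}
For every $n\geq1$ and every $\y\in[-1,\infty)^n$,
\[
\text{\emph{(a)}}\quad\sum_{i=1}^n\frac1{K(\y_{-i})}\leq\frac{n+1}{K(\y)},
\qquad\qquad
\text{\emph{(b)}}\quad\prod_{i=1}^nK(\y_{-i})\leq K(\y)^{n-1}.
\]
\end{lemma}

\begin{proof}
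For (b), multiply \eqref{eq:loo} over $i$ and use \eqref{eq:chernoff} with $\lambda=h$.

By \eqref{eq:loo}, part (a) is equivalent to
\begin{equation}\label{eq:goal}
h\sum_{i=1}^n\frac{y_i}{1+hy_i}\geq-1 .
\end{equation}
This is clear if no $y_i$ is negative. If no $y_i$ is positive, all the $p$-values in (a) equal one and (a) holds. So assume that both signs occur. Then $S$ has a bounded, continuous, log-concave density, and $G$ is positive everywhere. The CDF of a log-concave density is log-concave, so $r=G'/G$ is nonincreasing.

Put $h_a=G_a'(0)/G_a(0)$, so that $h_{-1}=h$ and $h_0=r(0)$. We claim that
\begin{equation}\label{eq:mono}
h_a\geq h\qquad\text{for all }a\geq-1.
\end{equation}
For $a\neq0$ we have $h_a=\E G'(-aE)/\E G(-aE)$. This is the average of $r(s)$ with weight $G(s)e^{s/a}$, taken over $s<0$ if $a>0$ and over $s>0$ if $a<0$. Hence $h_a\geq r(0)\geq h$ for $a\geq0$. For $-1\leq a<0$, the weight defining $h_a$ is the weight defining $h$ multiplied by the nonincreasing function $e^{(1+1/a)s}$. Two nonincreasing functions have nonnegative covariance under any probability measure on the line, so again $h_a\geq h$. This proves \eqref{eq:mono}.

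Since $te^{-t}$ is the density of $E_i+E$, we have $\E[E_i\mathbf 1\{S\leq0\}]=G_{y_i}(0)$. By \eqref{eq:rec}, $G(0)=(1+y_ih_{y_i})G_{y_i}(0)$, and in particular $1+y_ih_{y_i}>0$. Therefore
\begin{align*}
-\int_{-\infty}^0G(s)\,ds=\E[S\,\mathbf 1\{S\leq0\}]
&=G(0)\sum_{i=1}^n\frac{y_i}{1+y_ih_{y_i}}\\
&\leq G(0)\sum_{i=1}^n\frac{y_i}{1+y_ih}.
\end{align*}
The inequality holds term by term, whatever the sign of $y_i$, because of \eqref{eq:mono} and the identity
\[
\frac{y}{1+yh}-\frac{y}{1+yh'}=\frac{y^2(h'-h)}{(1+yh)(1+yh')}.
\]
Finally, $r\geq h$ on $(-\infty,0]$, so $G(s)\leq G(0)e^{hs}$ there. Thus $h\int_{-\infty}^0G\leq G(0)$, and \eqref{eq:goal} follows.
\end{proof}

\section{Continuous Monitoring}

We prove Theorem~\ref{thm:main} by running time backward, so that observations are deleted one at a time.

\subsection{A Conditional Analysis}

Let $\F_n$ be the $\sigma$-field generated by $\Z_n,X_{n+1},X_{n+2},\dotsc$. These $\sigma$-fields decrease with $n$, and $K_j$ is $\F_n$-measurable for all $j\geq n$. Given $\F_n$, exchangeability shows that $\Z_{n-1}$ is obtained from $\Z_n$ by deleting a uniformly chosen entry. So for $n\geq2$, Lemma~\ref{lem:loo} gives
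\begin{align}
\E\Big[\frac{n}{K_{n-1}}\,\Big|\,\F_n\Big]&\leq\frac{n+1}{K_n},\label{eq:super}\\
\E\Big[\frac{\ln(1/K_{n-1})}{n-1}\,\Big|\,\F_n\Big]&\geq\frac{\ln(1/K_n)}{n}.\label{eq:sub}
\end{align}
We use \eqref{eq:super} here and \eqref{eq:sub} in Section~\ref{sec:all}.

\subsection{The Cost of One Look}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m-1\leq n\leq N$, let $D_n$ be the event that $K_j>\alpha_j$ for all $n<j\leq N$. For $m\leq n\leq N$ put
\[
q_n=1-\Pr(D_n)+\E\big[\mathbf 1_{D_n}\min\{1,\alpha_n/K_n\}\big].
\]
The probability in the theorem is at most $q_m$. By \eqref{eq:VT}, the mean of a nonincreasing function of $K_n$ is at most its integral over $[0,1]$. In particular,
\begin{equation}\label{eq:int}
\E\frac1{\max\{K_n,a\}}\leq\ln(e/a)\qquad\text{for }0<a\leq1.
\end{equation}
This gives $q_N\leq\alpha_NL_N$.

Fix $m<n\leq N$ and put $\beta=\alpha_{n-1}(n+1)/n$. The event $D_{n-1}=D_n\cap\{K_n>\alpha_n\}$ belongs to $\F_n$. By Jensen's inequality and \eqref{eq:super},
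\begin{align*}
q_{n-1}-q_n&=\E\Big[\mathbf 1_{D_{n-1}}\Big(\min\Big\{1,\frac{\alpha_{n-1}}{K_{n-1}}\Big\}-\frac{\alpha_n}{K_n}\Big)\Big]\\
&\leq\E\Big[\mathbf 1_{D_{n-1}}\Big(\min\Big\{1,\frac{\beta}{K_n}\Big\}-\frac{\alpha_n}{K_n}\Big)\Big].
\end{align*}
If $\beta\leq\alpha_n$, this is at most zero. Suppose that $\beta>\alpha_n$. The last expression in parentheses equals $(\beta-\alpha_n)/K_n$ when $K_n\geq\beta$, and is at most $(\beta-\alpha_n)/\beta$ when $K_n<\beta$. Since $\beta\geq\alpha_{n-1}$, in both cases it is at most $(\beta-\alpha_n)/\max\{K_n,\alpha_{n-1}\}$. By \eqref{eq:int},
\[
q_{n-1}-q_n\leq(\beta-\alpha_n)_+L_{n-1}.
\]
Summing over $n$ completes the proof.
\end{proof}

\subsection{Particular Schedules}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i) every term of the sum in Theorem~\ref{thm:main} vanishes. For (ii), use $\sum_{n=m}^{N-1}1/(n+1)\leq\ln(N/m)$.

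For (iii), split the $n$th term into $\alpha_nL_n/(n+1)$ and $(\alpha_n-\alpha_{n+1})L_n$. Since $\ln(e/x)$ is decreasing,
\[
\alpha_NL_N+\sum_{n=m}^{N-1}(\alpha_n-\alpha_{n+1})L_n\leq\int_0^{\alpha_m}\ln(e/x)\,dx=\alpha_m(L_m+1).
\]
Now let $N\to\infty$.

For (iv), apply (iii) with $m=1$. The first term is at most $2\alpha_1L_1=\alpha/2$. For the sum, put $c_n=2+\ln n$ and $\delta_n=c_{n+1}-c_n$. The inequality $(n+\frac12)\delta_n\geq1$ gives $(n+1)\delta_n\geq1+\delta_n/2\geq c_{n+1}/c_n$. Hence
\[
\frac1{(n+1)c_n^2}\leq\frac1{c_n}-\frac1{c_{n+1}},
\]
and the sum is at most $\alpha/2$.
\end{proof}

\section{Arbitrary Schedules}\label{sec:all}

This section proves Theorem~\ref{thm:gauss}. We group the looks into clusters, show that each cluster costs a constant times its largest level, and then show that Gaussian data must pay as much. By monotone convergence we may assume that there are finitely many looks. We may also assume that every $\alpha_n\leq\Pb(1)$, since otherwise the Gaussian probability is at least $\Pb(1)$.

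\subsection{A Maximal Inequality}

\begin{lemma}\label{lem:ray}
For all $m\geq1$ and all real $x$,
\[
\Pr\big(\ln(1/K_n)\geq xn/m\text{ for some }n\geq m\big)\leq e^{1-x}.
\]
\end{lemma}

\begin{proof}
We may assume $x\geq1$ and restrict to $n\leq N$. Let $A$ be the event in question. Split $A$ according to the last time $n\leq N$ at which the inequality holds. The $n$th piece belongs to $\F_n$, so iterating \eqref{eq:sub} gives $\E[\mathbf 1_A\ln(1/K_m)]\geq x\Pr(A)$. By \eqref{eq:VT},
\[
\Pr(A)\leq\E\big(\ln(1/K_m)-x+1\big)_+\leq\int_{x-1}^\infty e^{-s}\,ds=e^{1-x}.\qedhere
\]
\end{proof}

\subsection{Clustering the Looks}

Among the looks not yet assigned, select a look $i$ with the largest level. Assign to its cluster every unassigned look $n$ with $|\ln(n/i)|\leq1/L_i$. Repeat until no look remains. Let $I$ be the set of selected looks, and put $s=\sum_{i\in I}\alpha_i$.

Let $m$ be the earliest look in the cluster of $i$. If $K_n\leq\alpha_n$ for some $n$ in that cluster, then
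\[
\frac mn\ln(1/K_n)\geq e^{-2/L_i}\ln(1/\alpha_i)\geq\ln(1/\alpha_i)-2.
\]
By Lemma~\ref{lem:ray}, this has probability at most $e^3\alpha_i$. Therefore
\begin{equation}\label{eq:upper}
\Pr(K_n\leq\alpha_n\text{ for some }n)\leq e^3\min\{1,s\}.
\end{equation}

\subsection{The Gaussian Lower Bound}

For $i\in I$, define $u_i\geq1$ by $\Pb(u_i)=\alpha_i$. Let $\chi_i=\mathbf 1\{W_i\geq u_i\}$ and $T=\sum_{i\in I}\chi_i$, so that $\E T=s$. We bound the variance of $T$ by the method of \citet{Berman}.

Suppose that $j$ was selected after $i$. Then $u_j\geq u_i$ and $|\ln(j/i)|>1/L_i$. The correlation of $W_i$ and $W_j$ is $\rho=e^{-|\ln(j/i)|/2}$. Put $Q=(u_i^2+u_j^2)/2$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner. Hence
\begin{align*}
\operatorname{Cov}(\chi_i,\chi_j)
&=\frac1{2\pi}\int_0^\rho\frac1{\sqrt{1-t^2}}\exp\Big(-\frac{u_i^2+u_j^2-2tu_iu_j}{2(1-t^2)}\Big)dt\\
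&\overset{\text{(a)}}{\leq}\frac{e^{-Q/2}e^{-Q(1-\rho)/8}}{2\pi}\int_0^\rho\frac{e^{-Q(1-t)/8}}{\sqrt{1-t}}\,dt\\
&\overset{\text{(b)}}{\leq}\frac{2e^{-Q/2}}{\sqrt{2\pi Q}}\;\rho\,e^{-Q(1-\rho)/8}\\
&\overset{\text{(c)}}{\leq}4\sqrt{\alpha_i\alpha_j}\;\rho\,e^{-L_i(1-\rho)/32}.
\end{align*}
In step (a), the fraction in the exponent is at least $Q/(1+t)\geq Q/2+Q(1-t)/4$. In step (b), the integrand is increasing and its integral over $[0,1]$ is at most $\sqrt{8\pi/Q}$. Step (c) uses $u_iu_j\leq Q$ and the bound $\Pb(u)\geq\phi(u)/(2u)$ for $u\geq1$, which also gives $L_i\leq4u_i^2\leq4Q$.

Fix $i$ and integers $k,l\geq0$. Consider the looks $j$ selected after $i$ for which
\[
k\leq L_j-L_i<k+1,\qquad l\leq L_i|\ln(j/i)|<l+1.
\]
Their logarithms lie in two intervals of length $1/L_i$ and are more than $1/(L_i+k+1)$ apart. So there are at most $2(k+3)$ of them. Each has $\alpha_j\leq e^{-k}\alpha_i$ and $\rho\leq\rho_l$, where $\rho_l=e^{-l/(2L_i)}$. Consequently
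\[
\sum_{j\text{ after }i}\operatorname{Cov}(\chi_i,\chi_j)
\leq8\alpha_i\sum_{k\geq0}(k+3)e^{-k/2}\sum_{l\geq0}\rho_l\,e^{-L_i(1-\rho_l)/32}.
\]
Since $1-\rho_l\geq\min\{l/L_i,1\}/4$, the sum over $l$ is at most
\[
\sum_{l\geq0}e^{-l/128}+(2L_i+1)e^{-L_i/128},
\]
which is bounded by an absolute constant. Thus $\operatorname{Var}T\leq C_1s$ for an absolute constant $C_1$. By the Cauchy--Schwarz inequality,
\[
\Pr(T>0)\geq\frac{s}{s+C_1}\geq\frac{\min\{1,s\}}{1+C_1}.
\]
Together with \eqref{eq:upper}, this proves the inequality of Theorem~\ref{thm:gauss}.

\subsection{Bernoulli Distributions}

It remains to rule out $C=1$. Let $X_i$ be Bernoulli with $\Pr(X_i=0)=q$, and let $q\to0$. A sample with $k$ zeros has $K_n=\Pr(\operatorname{Binomial}(n,q)\geq k)$. Use two looks, with levels
\begin{align*}
\alpha_2&=\Pr(\operatorname{Binomial}(2,q)\geq1)+q^4,\\
\alpha_5&=\Pr(\operatorname{Binomial}(5,q)\geq3)+q^4.
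\end{align*}
The bound misses if one of the first two observations is zero, or if the next three are all zero. This has probability $\alpha_2+(1+o(1))q^3$.

The normal critical values satisfy $u_2^2\sim2\ln(1/q)$ and $u_5^2\sim6\ln(1/q)$, and the correlation of $W_2$ and $W_5$ is $\rho=\sqrt{2/5}$. So $\rho u_5-u_2\to\infty$, which implies $\Pr(W_2<u_2\mid W_5\geq u_5)\to0$. The Gaussian probability is therefore $\alpha_2+o(q^3)$, which is smaller. This completes the proof of Theorem~\ref{thm:gauss}.\qed

\section{Computing the Sequence}

The nominal levels do not depend on the data and can be tabulated in advance. Each look then needs one evaluation of $m_{\alpha_n}$. Looks may be skipped, and the experiment may be stopped, in any data-dependent way. Because the levels are small, the deterministic algorithm of \citet{Abraham} is preferable to Monte Carlo estimation of the quantile.

\section{Related Work}

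\subsection{Prior Methods with Guaranteed Coverage}

The closest work is the fixed-sample theory of \citet{VT} and \citet{MingA}. Its validity theorem \eqref{eq:VT} is an input to both of our main theorems. \citet{ZD} use leave-one-out arguments to study fixed-sample tests of a mean. We know of no earlier time-uniform result for $m_\alpha$ that retains the Gaussian order of the error probability.

Confidence sequences for bounded means are usually built from forward martingales \citep{Howard,WSR,OJ}. These remain valid under martingale dependence, which our results do not cover. Mixtures of constant bets can reach the boundary of the integral test \citep{RS,Sasai}. However, a bet of size $\lambda$ is most effective at times of order $1/(\lambda\sigma)^2$, so a fixed mixture spreads its error over time in a way that depends on the unknown variance $\sigma^2$. Our schedules are functions of $n$ alone.

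\citet{MTR} obtain Gaussian efficiency at a horizon, with an extension to planned windows, by estimating the variance within the bets. One can also apply \eqref{eq:VT} to separate batches and combine the results by the inverse normal rule of \citet{LW}. Both methods depend on the order of the observations, whereas $m_{\alpha_n}(\Z_n)$ does not.

The use of reverse martingales for confidence sequences is developed by \citet{MR} for convex functionals of the empirical distribution, and Lemma~\ref{lem:ray} follows that pattern. The new ingredient here is Lemma~\ref{lem:loo}, which supplies reverse martingale structure for the $p$-value itself.

\subsection{Prior Methods without Guaranteed Coverage}

\citet{Pocock} recommended carrying normal-theory nominal levels over to other kinds of data. Asymptotic confidence sequences \citep{WSasymp} justify Gaussian boundaries in the limit of a late first look, and \citet{Mathis} extend the classical group sequential boundaries to continuous monitoring. Theorem~\ref{thm:gauss} is a finite-sample form of the principle behind these methods. For binary data it applies to repeated Clopper--Pearson intervals.

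\section{Theoretical Analysis}

We first compare Theorem~\ref{thm:main} with known deviation inequalities, and then show how little it can be improved.

\subsection{Comparison to Kullback--Leibler Bounds}

Let $\hat F_n$ be the empirical distribution, and let $\Klinf(\hat F_n,\mu)$ be the least value of $\operatorname{KL}(\hat F_n\|F)$ over distributions $F$ on $[0,1]$ with mean at least $\mu$. \citet{HT} showed that
\[
n\Klinf(\hat F_n,\mu)=\max_{0\leq\lambda\leq1}\sum_{i=1}^n\ln(1+\lambda Y_i).
\]
By \eqref{eq:chernoff} this is at most $\ln(1/K_n)$, so Corollary~\ref{cor:main}(ii) has the following consequence.

\begin{corollary}
For all $x>0$ and $N\geq1$,
\[
\Pr\Big(\max_{n\leq N}n\Klinf(\hat F_n,\mu)\geq x\Big)\leq(1+x)(1+\ln N)\,e^{-x}.
\]
\end{corollary}

The bound obtained from universal portfolios is $2\sqrt{N+1}\,e^{-x}$, and \citet{MingB} remove the dependence on the sample size for a single look. For the Bernoulli divergence between the sample mean and $\mu$, which is a smaller statistic, the standard bound is $e\lceil x\ln N\rceil e^{-x}$ \citep{GC}.

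\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Fix any distribution on $[0,1]$ with variance $\sigma^2>0$.
\begin{enumerate}
\item[(i)] For the schedule of Corollary~\ref{cor:main}(i), let $\Pb(u)=a$. Then
\[
\liminf_{N\to\infty}\Pr(\text{some miss})\geq a\Big(1+\frac{(u^2+1)\Phi(u)+u\phi(u)}2\Big).
\]
The ratio of this to the upper bound $a\ln(e/a)$ tends to one as $a\to0$.
\item[(ii)] For the schedule of Corollary~\ref{cor:main}(ii), take $m=1$ and $a=b/(\ln N\ln\ln N)$ with $b>0$. The upper bound tends to $b$ as $N\to\infty$, and
\[
\liminf_{N\to\infty}\Pr(\text{some miss})\geq1-e^{-b}.
\]
\item[(iii)] For a positive nonincreasing schedule, the number of misses is almost surely finite if $\sum_n\alpha_nL_n/n<\infty$, and almost surely infinite otherwise.
\end{enumerate}
\end{theorem}

The proof uses a normal approximation. Let $\bar X_n$ be the sample mean and put $w_n=\sqrt n(\mu-\bar X_n)/\sigma$.

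\begin{lemma}\label{lem:normal}
Under the assumptions of Theorem~\ref{thm:sharp}, almost surely $K_n-\Pb(w_n)\to0$, and $K_n\leq(1+o(1))\phi(w_n)/w_n$ along the times at which $w_n>0$.
\end{lemma}

\begin{proof}
The $Y_i$ are bounded, with mean zero and variance $\tau^2>0$, and $w_n=\sum_{i\leq n}Y_i/(\tau\sqrt n)$. By the law of the iterated logarithm, almost surely $w_n=O(\ln n)$ and $\sum_{i\leq n}Y_i^2=n\tau^2+O(\sqrt n\ln n)$. Condition on such a sequence, and put $Y_0=-1$ and $R=\sum_{i=0}^nY_iE_i$, so that $K_n=\Pr(R\leq0)$. The first claim follows from Lindeberg's theorem applied to $R$.

For the second, put $\lambda=w_n/(\tau\sqrt n)>0$. Taylor expansion gives
\[
\E e^{-\lambda R}=\prod_{i=0}^n(1+\lambda Y_i)^{-1}=e^{-w_n^2/2+o(1)}.
\]
Under the law tilted by $e^{-\lambda R}$, the variable $R$ is distributed as $\sum_ia_iE_i$ with $a_i=Y_i/(1+\lambda Y_i)$. Let $p$ be its density. For large $n$ we have $|a_i|\leq A$ for a constant $A$, and $V=\sum_ia_i^2\sim n\tau^2$. Fourier inversion and concavity of the logarithm give
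\[
\sup p\leq\frac1{2\pi}\int_{\mathbb R}(1+A^2t^2)^{-V/(2A^2)}\,dt=\frac{1+o(1)}{\sqrt{2\pi V}}.
\]
The claim follows from
\[
K_n=\E e^{-\lambda R}\int_{-\infty}^0e^{\lambda s}p(s)\,ds\leq\E e^{-\lambda R}\;\frac{\sup p}{\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $B$ be a standard Brownian motion. Apply Lemma~\ref{lem:normal} and the central limit theorem at the times $\lceil N/s\rceil$, for finitely many rational $s\geq1$, and then let this finite set grow. By time inversion and continuity of $B$, the lower limit is at least
\[
\Pr\big(\Pb(B_s/\sqrt s)<a/s\text{ for some }s\geq1\big).
\]
Following \citet{RS}, consider the martingale
\[
M_s=\int_0^\infty\theta e^{\theta B_s-\theta^2s/2}\,d\theta=\frac{g(B_s/\sqrt s)}s,\qquad g(x)=1+\frac{x\Phi(x)}{\phi(x)},
\]
for $s\geq1$, conditionally on $B_1=x$. It tends to zero in probability. Since $x\Pb(x)\leq\phi(x)$, we have $g\Pb\leq1$.

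Fix $0<a'<a$ and stop at the first $s\geq1$ with $\Pb(B_s/\sqrt s)\leq a'/s$. If $\Pb(x)>a'$, the stopped martingale is bounded by $1/a'$. Optional stopping then shows that the conditional probability of stopping is at least $a'g(x)$. Integrating over $x$ and letting $a'\uparrow a$ gives the lower bound
\[
a+a\int_{-\infty}^u\big(\phi(x)+x\Phi(x)\big)\,dx,
\]
which is the stated expression. The last assertion follows from $u^2\sim2\ln(1/a)$.

(ii) The limit of the upper bound is immediate. For real $x$ put
\[
v_N=\frac{2\ln\ln N+\frac12\ln\ln\ln N-\frac12\ln(4\pi)+x}{\sqrt{2\ln\ln N}}.
\]
For bounded i.i.d.\ variables, the theorem of \citet{DE} states that $\Pr(\max_{n\leq N}w_n\leq v_N)\to\exp(-e^{-x})$. Direct calculation gives
\[
\phi(v_N)/v_N\sim e^{-x}/(\ln N\ln\ln N).
\]
Since $w_n=O(\sqrt n)$, the earliest possible time with $w_n>v_N$ tends to infinity with $N$. Suppose that $e^{-x}<b$. By Lemma~\ref{lem:normal}, with probability tending to one, every such time has $K_n<a$. Now let $e^{-x}\uparrow b$.

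(iii) If the series converges, then $\alpha_m\to0$ and the bound in Corollary~\ref{cor:main}(iii) tends to zero as $m\to\infty$. Suppose that it diverges, and define $v_n>0$ by $2\phi(v_n)/v_n=\alpha_n$. The sequence $v_n$ is nondecreasing, and $v_n^2/L_n$ is bounded away from zero. Hence $\sum_nv_n\phi(v_n)/n=\infty$. For bounded i.i.d.\ variables, the Kolmogorov--Erd\H{o}s integral test \citep{Feller} states that this implies $w_n>v_n$ infinitely often, almost surely. By Lemma~\ref{lem:normal}, $K_n<\alpha_n$ at all but finitely many of these times.
\end{proof}

\section{Numerical Analysis}

The table evaluates Corollary~\ref{cor:main} for a one-sided error probability of $0.025$, as used in a two-sided $95\%$ interval. Each nominal level is also shown as the normal critical value with that tail probability. The entries come from the formulas above, not from simulation.

\begin{center}
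\begin{tabular}{lcc}
\hline
Schedule & Nominal level & Critical value\\
\hline
A single look & $0.025$ & $1.96$\\
Part (i), any $N$, at $n=N$ & $0.0038$ & $2.67$\\
Part (i), large $N$, at $n=N/2$ & $0.0019$ & $2.89$\\
Part (ii), $N/m=100$ & $0.00052$ & $3.28$\\
Part (iv), no horizon, at $n=1000$ & $2.7\times10^{-5}$ & $4.04$\\
Union bound over $10^4$ looks & $2.5\times10^{-6}$ & $4.56$\\
\hline
\end{tabular}
\end{center}

At a fixed error probability, Theorem~\ref{thm:main} does not exactly match the lower bounds, but the gap is small. With $a=0.0053$, the lower bound in Theorem~\ref{thm:sharp}(i) already exceeds $0.025$. So no schedule of the form (i) that is valid for all $N$ can have a final critical value below $2.55$. The guaranteed value of $2.67$ is within $5\%$ of this limit.

\end{document}
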